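# JAMES–STEIN SHRINKING IN SLIDING WINDOWS: MINIMAXITY, WORST-CASE RISK AND REGRET

Claude

*Autonomous unpublished manuscript*

**Abstract**

The James–Stein rule is often applied to wavelet coefficients in a sliding window, only the estimate of the central coefficient being kept. We ask how much of Stein's effect survives when each coefficient is estimated from a window of its own. The noise is Gaussian and white with known variance, and the loss is quadratic. For an arbitrary finite system of windows, the raw coefficients can be uniformly improved if and only if some three of them lie in one another's windows. For sliding windows of radius $L$ on a cycle of length $N\ge 3L+1$, no rule which treats the neighbours symmetrically achieves such an improvement. As $L\to\infty$ and $N/L\to\infty$, the maximal risk of the sliding positive-part James–Stein rule tends to $5/4$ of the risk of the raw coefficients, and to $7/4$ for square windows in images. In the same limit, on the cycle, we study the minimax regret per coefficient against the best constant shrinking factor. For symmetric rules it stays bounded away from zero. For general rules using the same windows it is of order $1/L$. If the standardized coefficients are bounded by $H\le1/5$, it equals $(2\mu+O(H^2)+o(1))/L$, where $\mu=0.5746\ldots$ is the $L_2$ autoconvolution constant of additive combinatorics.

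**Mathematics Subject Classification:** Primary 62C20, 62C15, 62G08; Secondary 42A82, 42C40, 62J07

**Key Words and Phrases:** James–Stein estimator, sliding window, shrinking of empirical wavelet coefficients, admissibility, minimax regret, positive definite kernel, autoconvolution inequality.

**Résumé**

Nous étudions l'effet de Stein, pour un bruit blanc gaussien de variance connue et la perte quadratique, lorsque chaque coefficient est estimé dans sa propre fenêtre. Une amélioration uniforme existe si et seulement si trois coefficients appartiennent chacun aux fenêtres des deux autres. Pour de grandes fenêtres glissantes sur un cycle beaucoup plus long, nous calculons le risque maximal de la règle de James–Stein et, dans la limite des signaux faibles, la constante exacte du regret minimax.

## 1. INTRODUCTION

The main body of this paper contains the statements and their discussion. All proofs are collected in Appendix A, and open questions in Appendix B. Superscripts such as $^{A1}$ or $^{B1}$ point to notes in these appendices.

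In the course of constructing their self-similar fractal estimator, Dechevsky and Ramsay (1999, Section 7) consider the following rule for the standardized empirical wavelet coefficients $X_k$ on one resolution level:

$$\delta_k=\Big(1-\frac{a}{\sum_{|j|\le L}X_{k+j}^2}\Big)_+X_k,\qquad a=d-2,\quad d=2L+1. \tag{1}$$

They derive it in three steps. A penalized problem is solved in the block of length $d$ around $k$. The constant $a=d-2$ is selected by Stein's unbiased estimate of the risk of the whole block. Then the central estimate is kept, the other $d-1$ are discarded, and the block moves on by one place.

The second step is justified by a property of the *total* risk of the block, while the third keeps one term of that total. Dechevsky and Ramsay make no claim about the total risk of (1). Their construction nevertheless raises a general question: *what remains of Stein's effect when every coordinate is estimated from a window of its own?*

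For Gaussian white noise of known variance and quadratic loss, our answer has four parts.

(a) With arbitrary windows, a uniform improvement on $X$ exists exactly when three coordinates lie in one another's windows (Theorem 1). For $L=1$, on a cycle of length at least four, there is none, although each window contains three coordinates.

(b) On a cycle of length $N\ge3L+1$, sliding *any* permutation-equivariant block estimator and keeping its centre never gives a uniform improvement (Theorem 2).

(c) For $L\to\infty$ and $N/L\to\infty$, we compute the limiting maximal risk of (1) on every Euclidean ball. Over the whole space it is $5/4$ times that of $X$ (Theorem 3).

(d) In the same limit, every rule of the kind described in (b) has a non-vanishing maximal regret against ideal linear shrinking (Theorem 5). Other rules using the same windows have regret of order $1/L$. In the weak-signal limit the optimal constant is $2\mu=1.149\ldots$ (Theorem 4).

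We regard Theorem 4 as the main result. For unbounded signals it locates the constant only between $2\mu$ and $2$.$^{B1}$

## 2. BLOCK SHRINKING

Stein (1956) proved that $X$ is an admissible estimator of a normal mean in dimension two and is inadmissible in higher dimensions. James and Stein (1961) gave the explicit improvement. Applied on *disjoint* blocks, their rule remains minimax, and it mimics the ideal linear shrinker at an additive cost of at most $2$ per block. This is the basis of the adaptation results of Donoho and Johnstone (1995), Cai (1999), Cavalier and Tsybakov (2001), and Cai, Low and Zhao (2009).

Overlapping windows avoid the arbitrary block boundaries. They appear in the filter of Lee (1980), the local Wiener filter of Mihçak, Kozintsev, Ramchandran and Moulin (1999), the NeighCoeff and NeighBlock estimators of Cai and Silverman (2001), and the social shrinkage of Kowalski, Siedenburg and Dörfler (2013). Cai and Silverman obtain convergence rates with larger thresholds than the one in (1). Gribonval and Nikolova (2020) show that social shrinkage operators with overlapping groups are generally not proximity operators. Kostal (1983), which we know only from its summary, gives a minimaxity condition for localized shrinkage factors and notes that it does not apply to some estimators.

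Two classical facts point in opposite directions. Under an i.i.d. normal prior, each component of the James–Stein rule in dimension $d$ exceeds the Bayes risk by at most $2/d$ (Efron and Morris (1973)). This suggests that (1) has regret about $1/L$, half that of disjoint blocks fitting into the same windows. On the other hand, a single component can have risk about $d/4$ (Efron and Morris (1972)). Theorem 3 determines how far the second effect can accumulate along the sequence. Theorem 4 shows that, in the worst case, no rule at all attains $1/L$.

To our knowledge, neither admissibility nor minimax regret has previously been determined for the class of all rules restricted to given overlapping windows. Among our tools, the lower bound by Gaussian priors follows Pinsker (1980). The role of a non-negative Fourier transform recalls the admissibility criteria for linear smoothers of Cohen (1966) and Cline (1988).

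## 3. WAVELETS, WINDOWS, RISKS

Consider equispaced regression with Gaussian white noise of known variance and a dyadic sample size. After a periodic orthogonal discrete wavelet transform and a rescaling, the coefficients on one level (or on several) satisfy

$$X=\theta+Z,\qquad Z\sim N(0,\mathrm{Id}),\qquad \theta\in\mathbf R^I,$$

where $I$ is finite. The risk is $R(\delta,\theta)=E\|\delta(X)-\theta\|^2$, and $\delta$ is *minimax* if $R(\delta,\theta)\le|I|$ for all $\theta$. Rules which agree almost everywhere are identified. If $\delta\ne X$ is minimax, then $(X+\delta)/2$ has risk strictly below $|I|$ everywhere.

A *system of windows* is a family of sets $U_k\subset I$ with $k\in U_k$. A rule is *local* if each $\delta_k$ is a measurable function of $(X_j)_{j\in U_k}$. A *triangle* is a set of three distinct indices, each of which belongs to the windows of the other two.

*Sliding windows* of radius $L\ge1$ in dimension $\nu$ are

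$$I=\mathbf Z_N^\nu,\qquad U_k=k+\{-L,\dots,L\}^\nu,\qquad d=(2L+1)^\nu,\qquad N\ge 2L+1.$$

A local rule is *exchangeable* if

$$\delta_k=F_k\big(X_k;(X_j)_{j\in U_k\setminus\{k\}}\big),$$

with $F_k$ symmetric in its second group of arguments. The functions $F_k$ may depend on $k$ and are otherwise arbitrary. This class contains (1), NeighCoeff and Lee's filter with equal weights. It also contains the centre of every permutation-equivariant block estimator, such as a Bayes rule with an exchangeable prior.

Put $r(v)=v/(1+v_+)$, where $v_+=\max(v,0)$. The best rule of the form $cX$ has risk $|I|\,r(B)$, where $B=\|\theta\|^2/|I|$. The *regret* of $\delta$ is

$$\mathrm{Reg}(\delta,\theta)=\frac{R(\delta,\theta)}{|I|}-r(B). \tag{2}$$

The $K$-functional estimators of Dechevsky and Ramsay multiply level $j$ by $1/(1+v2^{2js})$. Thus (2) compares $\delta$, on a given level, with the best of them over all fixed $v$ and $s$.

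## 4. EXISTENCE OF MINIMAX LOCAL RULES

**Theorem 1.** *(Triangle criterion.) Consider any system of windows and any $k\in I$. There exists a minimax local rule with $\delta_k\neq X_k$ if and only if $U_k$ contains a triangle. In particular, $X$ is admissible among local rules if and only if there is no triangle.*

When all windows equal $I$, this is the classical condition $|I|\ge3$, on which the proof relies. In general, the sizes of the windows do not decide the matter. The theorem allows arbitrarily large windows with no Stein effect.

Sliding windows with $L\geq2$ contain triangles, but exchangeable rules cannot use them.

**Theorem 2.** *(Exchangeable rules are not minimax.) For sliding windows in any dimension $\nu$, with $N\ge3L+1$, the only minimax exchangeable rule is $\delta=X$.*

Both proofs use *shielding*. The means outside a set $A$ are given a prior whose variance tends to infinity, so that nothing can be gained on them. What remains is a minimax rule on $A$.

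For comparison we record the standard remedy, in the spirit of the cycle spinning of Coifman and Donoho (1995). Let $\nu=1$ and $L\ge2$. Apply the James–Stein rule to each of the $N$ blocks $\{t,\dots,t+L\}$, and let $\bar\delta_k$ be the average of the $L+1$ resulting estimates of $\theta_k$.

**Proposition 1.** *The rule $\bar\delta$ is local. For every $\theta$, it satisfies $R(\bar\delta,\theta)<N$ and $\mathrm{Reg}(\bar\delta,\theta)\le2/(L+1)$.*

## 5. EXACT ASYMPTOTIC RISK OF THE SLIDING JAMES–STEIN RULE

In dimension $\nu$, rule (1) reads $\delta_k=(1-a/S_k)_+X_k$, where $S_k=\sum_{j\in U_k}X_j^2$. We allow any threshold with $a/d\to\lambda\in(0,\infty)$. The choice $a=d-2$ gives $\lambda=1$. Put $q=2^\nu$, $\gamma(b)=\min\{1,\lambda/(1+b)\}$, and

$$\Phi(B)=\max_{b_i\ge0,\ b_1+\dots+b_q=B}\Big\{\sum_{i=1}^qb_i\gamma(b_i)^2+(1-\gamma(B))^2\Big\}. \tag{3}$$

Let $\bar\Phi$ be the least concave majorant of $\Phi$ on $[0,\infty)$, and set $\bar\Phi(\infty)=\sup\Phi$.

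**Theorem 3.** *(Maximal risk on balls.) Fix $\nu$. Let $L\to\infty$, $N/L\to\infty$ and $a/d\to\lambda\in(0,\infty)$. Then, for every $B\in[0,\infty]$,*

$$\sup_{\|\theta\|^2\le B|I|}\frac{R(\delta,\theta)}{|I|}\longrightarrow\bar\Phi(B).$$

*For every $\lambda$ we have $\bar\Phi(\infty)>1$, and $\bar\Phi(B)>r(B)$ for $0<B<\infty$. If $\lambda=1$, then*

$$\bar\Phi(\infty)=\tfrac54\ \ (\nu=1),\qquad\bar\Phi(\infty)=\tfrac74\ \ (\nu=2),$$

*and in any dimension $1+(2^\nu-1)/4\le\bar\Phi(\infty)\le1+2^\nu/4$.*

**Remark 1.** By Pinsker (1980), $r(B)$ is the limiting minimax risk per coefficient on the same ball. Disjoint James–Stein blocks of growing size attain it. Sliding windows lose this property for every $\lambda$ and every $0<B<\infty$.

## 6. MINIMAX REGRET

In this section $\nu=1$, and all limits are taken as $L\to\infty$ and $N/L\to\infty$. For $0<H\le\infty$, put

$$\mathcal R(H)=\inf_{\delta\ \text{local}}\ \sup_{\max_k|\theta_k|\le H}\mathrm{Reg}(\delta,\theta).$$

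Define $\mathcal R^{ex}(H)$ in the same way, with the infimum over exchangeable rules.

### 6.1. Arbitrary local rules

Write $\hat K(\omega)=\int K(t)e^{-i\omega t}dt$. Let $\mathcal K$ be the set of real even $K\in L_2(\mathbf R)$ which vanish outside $[-1,1]$ and satisfy $\hat K(0)=1$ and $\hat K\ge0$. Define

$$\mu=\min_{K\in\mathcal K}\int K^2. \tag{4}$$

The minimum exists by weak compactness. An equivalent definition$^{A1}$ is

$$\mu=\inf\Big\{\|f*f\|_2^2:\ f\text{ real and integrable},\ \operatorname{supp}f\subset[-\tfrac12,\tfrac12],\ \textstyle\int f=1\Big\}.$$

This extremal problem arose in the study of generalized Sidon sets (Green (2001), Martin and O'Bryant (2007)). White (2024) computed its value, $0.5746\ldots$. We only quote this value. The elementary bounds$^{A2}$ are $0.549<\mu\le2/3$, and the proofs use only the upper one.

**Theorem 4.** *(The cost of locality.) For every $H\in(0,\infty]$,*

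$$2\mu\le\liminf L\,\mathcal R(H)\le\limsup L\,\mathcal R(H)\le2.$$

*If $H\le1/5$, then moreover*

$$\limsup L\,\mathcal R(H)\le2\mu+10H^2. \tag{5}$$

The bound (5) is attained by the rule

$$\delta_k=r\Big(\sum_{0<|j|\le L}w_j(X_{k+j}^2-1)\Big)X_k,\qquad w_j=\frac{K(j/L)}{\sum_iK(i/L)}, \tag{6}$$

where $K$ is a smoothed minimizer of (4), the amount of smoothing depending on $H$.

**Remark 2.** The following heuristic explains the constant. Let $u_k=\theta_k^2-B$. For weak signals, the regret of (6) is approximately

$$2\sum_j w_j^2+\frac1N\sum_k\big[(w*u)_k^2-2u_k(w*u)_k\big].$$

Equal weights minimize the first term. But their Fourier transform changes sign, and at a frequency where it is negative the second term is positive and does not decrease with $L$. This leads to the constraint $\hat K\ge0$. The lower bound in Theorem 4 shows that no nonlinear use of the window escapes its cost.

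### 6.2. Exchangeable rules

**Theorem 5.** *(Non-vanishing regret.) There is an absolute constant $c>0$ such that, for every $H\in(0,\infty]$,*

$$\liminf\mathcal R^{ex}(H)\ge c\min(H,1)^6.$$

Thus the defect found in Theorem 3 is not peculiar to the James–Stein formula or to very large coefficients. Neither robust estimation of the local variance nor nonparametric empirical Bayes estimation within the window can remove it, as long as the positions of the neighbours are ignored. The constant given by the proof is small, and we have not optimized it.

## 7. EXAMPLES AND EXTENSIONS

**Example 1.** *Windows without triangles.* By Theorem 1, no local rule improves uniformly on $X$ in any of the following cases:

- a coefficient and its two nearest neighbours on $\mathbf Z_N$, $N\ge4$;
- the five-point cross on $\mathbf Z_N^2$, $N\ge4$;
- a coefficient with its parent and children in a wavelet tree;
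- causal windows $U_k\subset\{1,\dots,k\}$ of any length.

**Example 2.** *The shielded spike.* Let $\nu=1$ and $a=d-2$, and let $\theta$ have period $2L+2$. Take $\theta_0=\sqrt d$, let $\theta_{L+1}$ be very large, and set the other entries in the period to zero. Every window except that of $0$ contains a very large coefficient, so only $X_0$ is appreciably shrunk. It is roughly halved, at a cost of about $d/4$ per period. This produces the constant $5/4$.

If instead $\theta_0=\theta_{L+1}=\sqrt d$, then $B\to2$ and the risk per coefficient tends to $17/18$. Ideal linear shrinking gives $2/3$.

**Example 3.** *The square wave.* Let $\theta_k^2$ alternate between $b$ and $0$ on runs of length about $d/3$. A window centred in the middle of a run of signal is one third signal. A window centred in the middle of a run of zeros is two thirds signal. Equal weights therefore shrink most where they should shrink least. The proof of Theorem 5 shows that, for small $b$, an exchangeable rule with small regret on i.i.d. signals must make the same mistake.

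**Extension: choice of weights.** The proof of (5) applies to every continuous $K\in\mathcal K$ with $\int K^2\le0.71$, and bounds the constant by $2\int K^2+O(H^2)$. The triangular kernel gives $4/3$, against the optimal $1.149\ldots$. The rectangular kernel would give $1$, but it does not belong to $\mathcal K$.

## APPENDIX A: PROOFS AND DETAILS

We write $\mathrm{av}$ for the average over $k\in I$, and $\varphi$ for the standard normal density. The following published results are used.

(F1) In dimensions one and two, $X$ is admissible (Stein (1956)).

(F2) In dimension $D\ge3$, the rule $(1-(D-2)/\|X\|^2)X$ has risk $D-(D-2)^2E\|X\|^{-2}$. This is at most $2+D\,r(\|\theta\|^2/D)$ (James and Stein (1961), Donoho and Johnstone (1995)).

(F3) The van Trees inequality (Gill and Levit (1995)). Let the parameter $\xi\in\mathbf R^p$ have a $C^1$ compactly supported prior density with finite Fisher information matrix $J$. Let $\mathcal I$ be the prior mean of the Fisher information matrix of a regular model. Then $E(T-c'\xi)^2\ge c'(\mathcal I+J)^{-1}c$ for every statistic $T$ and vector $c$.

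**Lemma 1.** *Let $X+g(X)$ be minimax, and suppose that $g_k=0$ for all $k$ outside a set $J$ with $|J|\le2$. Then $g=0$.*

*Proof.* Fix $\theta_k=0$ for $k\notin J$, and put $\bar g(X_J)=E[g_J\mid X_J]$. This function does not depend on $\theta_J$. For every $\theta_J$,

$$E\|X_J+\bar g-\theta_J\|^2+E\|g_J-\bar g\|^2\le|J|.$$

If $\bar g\ne0$, then $X_J+\bar g/2$ has risk at most $|J|-\frac14E\|\bar g\|^2<|J|$, contrary to (F1). Hence $\bar g=0$, and the display gives $g_J=0$. $\square$

**Lemma 2.** *(Shielding.) Let $X+g(X)$ be a minimax local rule. For every $A\subset I$ there are functions $g^A=(g_k^A)_{k\in A}$ of $x_A$, with $g^I=g$, having the following properties.*

*(i) $X_A+g^A(X_A)$ is minimax for $\theta_A$.*

*(ii) $g_k^A=g_k^{A\cap U_k}$ for $k\in A$.*

*(iii) Suppose that the rule is exchangeable, that $A,A'\subset U_k$ both contain $k$, and that $|A|=|A'|$. Then $g_k^A=0$ if and only if $g_k^{A'}=0$.*

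*Proof.* Give the $\theta_j$, $j\notin A$, independent $N(0,\tau)$ priors. For $k\in A$, put

$$g_k^{A,\tau}(x_A)=E\,g_k(x_A,X_{I\setminus A}),\qquad X_{I\setminus A}\sim N(0,(1+\tau)\mathrm{Id}).$$

This is defined almost everywhere, because the risk of $X+g$ is bounded. Each coordinate outside $A$ has Bayes risk at least $\tau/(1+\tau)$. Subtracting these risks and applying Jensen's inequality, we obtain

$$E\|X_A+g^{A,\tau}-\theta_A\|^2\le|A|+\frac{|I|}{1+\tau}\qquad\text{for all }\theta_A. \tag{A1}$$

In particular, the functions $g_k^{A,\tau}$ are bounded in $L_2$ of the standard Gaussian measure on $\mathbf R^I$. Choose one sequence $\tau\to\infty$ along which all of them converge weakly, and call the limits $g_k^A$.

For $\varepsilon>0$, consider the functions $h(x_A)$ such that $X_A+h$ has risk at most $|A|+\varepsilon$ everywhere. They form a convex set. It is norm closed, by Fatou's lemma along an almost everywhere convergent subsequence. It is therefore weakly closed, and (A1) gives (i).

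The identity in (ii) holds for each $\tau$, by locality. In (iii), a permutation of $U_k$ which fixes $k$ and maps $A$ onto $A'$ transforms $g_k^{A,\tau}$ into $g_k^{A',\tau}$. Both relations pass to weak limits. $\square$

**Proof of Theorem 1.** Suppose that $g_k\ne0$. By Lemma 2(ii), $g^{U_k}\ne0$. Choose $A\subset U_k$ of least cardinality with $g^A\ne0$. If $g_j^A\ne0$, then $g_j^{A\cap U_j}\ne0$, and minimality gives $A\subset U_j$. By Lemmas 1 and 2(i), there are at least three such $j\in A$. Any three of them form a triangle in $U_k$.

Conversely, let $T\subset U_k$ be a triangle. Use the James–Stein rule on $T$ and $X_j$ elsewhere. This rule is local, and by (F2) it gains $E\|X_T\|^{-2}$. If $k\in T$, we are done. Otherwise, add $\frac12\mathbf 1\{\|X_T\|\le1\}$ to the estimate $X_k$. Since $Z_k$ is independent of $X_T$, this costs $\frac14P(\|X_T\|\le1)\le\frac14E\|X_T\|^{-2}$, and the rule remains minimax. $\square$

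**Proof of Theorem 2.** Suppose that $g\ne0$. Let $m$ be the least cardinality of a set $A\subset I$ with $g^A\ne0$. As in the preceding proof, every such set of cardinality $m$ has at least three elements $j$ with $g_j^A\ne0$, and each of them satisfies $A\subset U_j$. In particular, $m\ge3$.

Fix such a set $A$ and such an element $k$. Put $\mathbf e=(1,\dots,1)$, and choose $A'\subset U_k$ of cardinality $m$ containing $k$ and $k\pm L\mathbf e$. By Lemma 2(iii), $g_k^{A'}\ne0$. Hence at least three $j\in A'$ satisfy $A'\subset U_j$.

But let $j=k+h\in U_k$ with $h\ne0$, say $0<h_i\le L$. In the $i$-th coordinate, the cyclic distance from $j$ to $k-L\mathbf e$ is $\min(L+h_i,N-L-h_i)>L$. The case $h_i<0$ is symmetric. Thus only $j=k$ satisfies $A'\subset U_j$, a contradiction. $\square$

**Proof of Proposition 1.** Every block containing $k$ lies in $U_k$, so the rule is local. By convexity, $R(\bar\delta,\theta)$ is at most $(L+1)^{-1}$ times the sum of the $N$ block risks. Each of these is less than $L+1$. By (F2), it is also at most $2+(L+1)r(b_t)$, where $b_t$ is the mean of $\theta_j^2$ over the block. The $b_t$ have average $B$, and $r$ is concave. $\square$

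**Proof of Theorem 3.** Put $m_k=d^{-1}\sum_{j\in U_k}\theta_j^2$, so that $\mathrm{av}\,m_k=\|\theta\|^2/|I|$.

*Step 1: a covering inequality.* Split each axis of $U_k$ into the offsets $\{-L,\dots,-1\}$ and $\{0,\dots,L\}$. This cuts $U_k$ into $q$ boxes. Let $b_i(k)$ be $d^{-1}$ times the sum of $\theta_j^2$ over box $i$. Then $\sum_ib_i(k)=m_k$.

If $j$ lies in box $i$, the whole box lies in $U_j$, so that $m_j\ge b_i(k)$. Each $j$ belongs to $d$ windows. Hence, for every non-increasing $f\ge0$,

$$\sum_j\theta_j^2f(m_j)=\sum_k\frac1d\sum_{j\in U_k}\theta_j^2f(m_j)\le\sum_k\sum_{i=1}^qb_i(k)f(b_i(k)). \tag{A2}$$

*Step 2: removal of the randomness in the shrinking factor.* The variable $T_k=S_k/d$ has mean $t_k=1+m_k$ and variance at most $4t_k/d$. The noncentral chi-square Laplace transform gives $Ee^{-S_k/4}\le e^{-dt_k/6}$. Consequently,

$$P(T_k<t_k/2)\le e^{-dt_k/24}.$$

On the complementary event, $|1/T_k-1/t_k|\le2|T_k-t_k|/t_k^2$. Therefore $\Delta_k=\min(1,a/S_k)-\gamma(m_k)$ satisfies

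$$|\Delta_k|\le1,\qquad E\Delta_k^2\le\varepsilon_L(1+m_k)^{-2},$$

where $\varepsilon_L\to0$ does not depend on $\theta$ or $k$.

Put $\ell_k=(1-\gamma(m_k))X_k$. Using $X_k^2\le2\theta_k^2+2Z_k^2$, the Cauchy–Schwarz inequality, and (A2) with $f(b)=(1+b)^{-2}$, we get

$$\mathrm{av}\,E(\delta_k-\ell_k)^2\le2\varepsilon_L\,\mathrm{av}\frac{\theta_k^2}{(1+m_k)^2}+2\sqrt{3\varepsilon_L}\le\frac{q\varepsilon_L}2+2\sqrt{3\varepsilon_L}.$$

The risk of $\ell$ per coefficient is

$$G(\theta)=\mathrm{av}\big[\theta_k^2\gamma(m_k)^2+(1-\gamma(m_k))^2\big].$$

By (A2), $G(\theta)\le\mathrm{av}\,\Phi(m_k)$, and $\Phi\le1+q\lambda^2/4$. The triangle inequality in $L_2$ now shows that $R(\delta,\theta)/|I|-G(\theta)\to0$, uniformly in $\theta$.

*Step 3: the upper bound.* The function $\bar\Phi$ is concave and non-negative on $[0,\infty)$, hence non-decreasing. On the ball, $G(\theta)\le\bar\Phi(\mathrm{av}\,m_k)\le\bar\Phi(B)$.

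*Step 4: the lower bound.* Take numbers $b_e\ge0$, $e\in\{0,1\}^\nu$, with sum $B'$. Put $\theta^2=db_e$ at the points of $(L+1)e+(2L+2)\mathbf Z^\nu$, and $\theta=0$ elsewhere.

The window of such a point contains no other such point, so $m_k=b_e$ there. If no coordinate of $k$ is divisible by $L+1$, then $U_k$ contains exactly one point of each type, and $m_k=B'$. A period cell has volume $(2L+2)^\nu$ and energy $dB'\le(2L+2)^\nu B'$. Its contribution to $|I|G$ is at least

$$d\sum_eb_e\gamma(b_e)^2+(2L)^\nu(1-\gamma(B'))^2.$$

For the best $b_e$, this is $(\Phi(B')+o(1))$ times its volume.

Now let $pB'+(1-p)B''=B$ with $0\le p\le1$. Divide the torus into two slabs of relative widths $p$ and $1-p$. Fill them with complete cells of the two patterns, and set the remaining coefficients to zero. The resulting $\theta$ lies in the ball. Boundary effects concern a fraction $O(L/N)$ of the cells, so

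$$\liminf G(\theta)\ge p\Phi(B')+(1-p)\Phi(B'').$$

The supremum of the right side is $\bar\Phi(B)$. For $B=\infty$, use one pattern with arbitrary $B'$.

*Step 5: the values.* Take $b_1=\dots=b_{q-1}=1$ and let $b_q\to\infty$. This gives $\sup\Phi\ge1+(q-1)\gamma(1)^2>1$. Taking $b_i=B/q$ gives

$$\Phi(B)\ge B\gamma(B/q)^2+(1-\gamma(B))^2\ge B\gamma(B)^2+(1-\gamma(B))^2\ge r(B).$$

For $B>0$, the middle inequality is strict if $\lambda=1$, and the last one is strict if $\lambda\ne1$.

Let $\lambda=1$. The bounds for general $\nu$ have already been obtained. Put $f(b)=b/(1+b)^2\le1/4$. Since $(1+2B)/(1+B)^2\ge2/(B+2)$, the expression maximized in (3) is at most

$$1+\sum_if(b_i)-\frac2{B+2}.$$

Suppose $q\le4$, and let $c\ge b$ be the two largest $b_i$. Then $B\le c+3b$. It suffices to show that $f(b)+h(c)\le1/4$, where

$$h(c)=f(c)-\frac2{c+3b+2}=\frac{3b-2-c-2/c}{(c+2+1/c)(c+3b+2)}.$$

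This is clear if $h(c)\le0$, which includes $c=0$. Otherwise $3b>2+2\sqrt2$, so $b>\sqrt2$. On $[b,\infty)$ the numerator then decreases and the denominator increases, whence $h(c)\le h(b)$. Finally,

$$\frac14-f(b)-h(b)=\frac{(b-2)^2(2b+1)+1}{4(2b+1)(1+b)^2}>0.$$

Thus $\sup\Phi=1+(q-1)/4$ for $q=2$ and $q=4$. $\square$

**Proof of Theorem 4.** The upper bound $2$ follows from Proposition 1. We prove (5) in Step 1 and the lower bound in Steps 2–4.

*Step 1: the rule (6).* Let $K_*$ minimize (4), and let $\Lambda(t)=(1-|t|)_+$. Write $f^{(c)}=c^{-1}f(\cdot/c)$, and put

$$K=K_*^{(1-H^2)}*\Lambda^{(H^2)}.$$

Then $K\in\mathcal K$ is continuous. By the Young and Cauchy–Schwarz inequalities and $\mu\le2/3$,

$$\|K\|_2^2\le\frac\mu{1-H^2}\le0.71,\qquad\|K\|_1\le\sqrt2\|K\|_2<\frac65,\qquad0\le K(0)\le\frac1H.$$

Let $W$ be the circulant matrix with entries $w_j$. Samples of a positive definite function form a positive definite sequence. So, for large $L$, the eigenvalues of $W$ lie in $[0,6/5]$. Also $L\sum w_j^2\to\|K\|_2^2$ and $Lw_0\to K(0)$.

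Put $v_k=\theta_k^2$ and $u_k=v_k-B$, so that $|u_k|\le H^2$. Write the argument of $r$ in (6) as $B+s_k$, and let $h_k=r(B+s_k)-r(B)$. Since $h_k$ is independent of $X_k$, expanding the risk gives

$$\mathrm{Reg}(\delta,\theta)=\mathrm{av}\,E\Big[(1+v_k)h_k^2-\frac{2h_ku_k}{1+B}\Big].$$

We have $0\le r'\le1$, and $r'$ has Lipschitz constant $2$. Hence $|h_k|\le|s_k|$ and $|h_k-s_k/(1+B)^2|\le s_k^2$. Therefore

$$\mathrm{Reg}(\delta,\theta)\le(1+3H^2)\,\mathrm{av}\,Es_k^2-\frac2{(1+B)^3}\,\mathrm{av}\,u_kEs_k. \tag{A3}$$

Here $Es_k=(Wu)_k-w_0v_k$ and $\operatorname{Var}s_k\le(2+4H^2)\sum w_j^2$. With $V=\mathrm{av}\,(Wu)_k^2$, the eigenvalue bound gives

$$\mathrm{av}\,u_kEs_k\ge\tfrac56V-w_0H^4.$$

Also $\mathrm{av}\,(Es_k)^2\le1.1\,V+11w_0^2H^4$. On substitution into (A3), the coefficient of $V$ is at most

$$1.1(1+3H^2)-\tfrac53(1+H^2)^{-3}<0.$$

Consequently,

$$\limsup L\,\mathcal R(H)\le(1+3H^2)(2+4H^2)\|K\|_2^2+2H^4K(0)\le2\mu+10H^2.$$

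*Step 2: a prior, and reduction to the estimation of a variance profile.* Fix frequencies $\omega_0=0$ and $\omega_1,\dots,\omega_m>0$, numbers $\tau_0,\dots,\tau_m>0$, and $\varepsilon>0$. Put

$$e(t)=(1,\cos\omega_1t,\sin\omega_1t,\dots,\cos\omega_mt,\sin\omega_mt)'.$$

Let $\xi\in\mathbf R^{2m+1}$ have independent coordinates with even, $C^1$, compactly supported densities. Choose a coordinate belonging to $\omega_i$ to have Fisher information $1/\tau_i$ and variance at most $(1+\varepsilon)\tau_i$. Such densities are obtained by smoothly truncating and rescaling a normal density. Let $J$ be the resulting diagonal information matrix. For $k=0,\dots,N-1$, put

$$u(t)=\xi'e(t),\qquad v_k=L^{-1/3}+L^{-1/2}u(k/L),\qquad\theta_k=\pm\sqrt{v_k},$$

with independent fair signs. For large $L$ we have $0<v_k\le2L^{-1/3}\le H^2$. So the maximal regret of a local rule $\delta$ is at least its mean regret under this prior.

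The conditional mean of $\theta_k$ given $(X,\xi)$ is $\eta_k=\sqrt{v_k}\tanh(\sqrt{v_k}X_k)$. Since $|\tanh z-z|\le|z|^3/3$, both $\eta_k-v_kX_k$ and $\eta_k-r(v_k)X_k$ have $L_2$ norm $O(L^{-2/3})$. Given $\xi$, the estimate $r(v_k)X_k$ has risk $r(v_k)$. Two applications of the Pythagorean identity give

$$E(\delta_k-\theta_k)^2=Er(v_k)+E(\delta_k-\eta_k)^2-O(L^{-4/3}).$$

Next, $B=\mathrm{av}\,v_k$ and $r''\ge-2$ on $(0,\infty)$. Since a variance is at most the mean square about any constant,

$$E[\mathrm{av}\,r(v_k)-r(B)]\ge-E\,\mathrm{av}(v_k-B)^2\ge-\frac{1+\varepsilon}L\sum_{i\ge1}\tau_i.$$

Hence

$$L\,E\,\mathrm{Reg}(\delta,\theta)\ge L\,\mathrm{av}\,E(\delta_k-\eta_k)^2-(1+\varepsilon)\sum_{i\ge1}\tau_i-o(1). \tag{A4}$$

Given $\xi$, the $X_k$ are independent, with densities $p_{v_k}$, where

$$p_v(x)=\varphi(x)e^{-v/2}\cosh(\sqrt v\,x)\ge e^{-v/2}\varphi(x).$$

For fixed $X_k=x\ne0$, the quotient $\delta_k/x$ is an estimator of $v_k$ based on the other observations in $U_k$. Integrating against $x^2\varphi(x)$, we obtain

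$$L\,E(\delta_k-v_kX_k)^2\ge e^{-L^{-1/3}}\inf_TE\big(T-u(k/L)\big)^2, \tag{A5}$$

where $T$ ranges over functions of $(X_j)_{j\in U_k\setminus\{k\}}$.

*Step 3: the information bound.* The score of $p_v$ is $\frac12\big(x\tanh(\sqrt v\,x)/\sqrt v-1\big)$. By dominated convergence, its Fisher information tends to $1/2$ as $v\to0$.

Let $L\le k<N-L$ and $t_0=k/L$. The mean information matrix for $\xi$ in the observations available to $T$ is then

$$\tfrac12\int_{-1}^1e(t_0+t)e(t_0+t)'\,dt+o(1),$$

uniformly in $k$. Translation of $t$ acts on $e(t)$ by rotations which commute with $J$, so in computing the bound (F3) we may take $t_0=0$.

Define $\mathcal A:L_2[-1,1]\to\mathbf R^{2m+1}$ by $\mathcal AK=\int Ke$. The infimum in (A5) is at least $Q-o(1)$, where

$$\begin{aligned}Q&=e(0)'\big(\tfrac12\mathcal A\mathcal A^*+J\big)^{-1}e(0)\\&=\min_K\Big\{2\|K\|_2^2+(e(0)-\mathcal AK)'J^{-1}(e(0)-\mathcal AK)\Big\}\\&=\min_K\Big\{2\|K\|_2^2+\sum_{i\ge0}\tau_i|1-\hat K(\omega_i)|^2\Big\}.\end{aligned}$$

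The minima are over real $K\in L_2[-1,1]$. The second equality is the usual ridge regression identity.

The $L_2$ norm of $\eta_k-v_kX_k$ is $o(L^{-1/2})$. Thus (A5) gives $L\,E(\delta_k-\eta_k)^2\ge Q-o(1)$, uniformly in $\delta$ and in these $k$. The remaining $k$ form a vanishing fraction, and their terms in (A4) are non-negative.

Put $G_i(K)=|1-\hat K(\omega_i)|^2-1$. Letting $\varepsilon\to0$ in (A4), we conclude that

$$\liminf L\,\mathcal R(H)\ge\min_K\mathcal L_\tau(K), \tag{A6}$$

$$\mathcal L_\tau(K)=2\|K\|_2^2+\tau_0(1-\hat K(0))^2+\sum_{i\ge1}\tau_iG_i(K).$$

By omitting frequencies, (A6) remains valid when some $\tau_i$ with $i\ge1$ vanish.

*Step 4: choice of the prior.* Let $\omega_1,\omega_2,\dots$ be dense in $(0,\infty)$. For each positive integer $m$, let $K_m$ minimize the convex, differentiable and coercive functional

$$\mathcal J_m(K)=2\|K\|_2^2+m(1-\hat K(0))^2+m\sum_{i=1}^m\big(G_i(K)_+\big)^2.$$

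Take $\tau_0=m$ and $\tau_i=2m\,G_i(K_m)_+$. The gradients of $\mathcal L_\tau$ and $\mathcal J_m$ agree at $K_m$. Hence $K_m$ also minimizes the convex functional $\mathcal L_\tau$. Since $\tau_iG_i(K_m)\ge0$, the right side of (A6) is at least $2\|K_m\|_2^2$.

The triangular kernel has $0\le\hat\Lambda\le1$ and $\hat\Lambda(0)=1$. Therefore $\mathcal J_m(K_m)\le\mathcal J_m(\Lambda)=4/3$. A subsequence of $K_m$ thus converges weakly to some $K$, with $\hat K(0)=1$ and $G_i(K)\le0$ for all $i$.

By density and continuity, $\operatorname{Re}\hat K\ge0$ everywhere. So the even part of $K$ belongs to $\mathcal K$, and $\|K\|_2^2\ge\mu$. Weak lower semicontinuity of the norm completes the proof. $\square$

**Proof of Theorem 5.** In this proof, $C$ denotes absolute constants. Let an exchangeable rule have maximal regret $\rho$ on the cube $\max|\theta_k|\le H$. Taking $\theta=0$ shows that $\rho\ge0$, and we may assume $\rho\le1$. By convexity, averaging over cyclic shifts does not increase $\rho$. We may therefore assume that $F_k=F$ for all $k$. Fix $0<b\le\min(H^2,1)$.

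*Step 1: i.i.d. signals determine the rule approximately.* Let the $\theta_j$ be i.i.d., equal to $\pm\sqrt b$ with probability $p/2$ each and to $0$ otherwise. The Bayes estimate of $\theta_0$ is $\eta_p(X_0)$, where

$$\eta_p(x)=\frac{p\sqrt b\,e^{-b/2}\sinh(\sqrt b\,x)}{1-p+pe^{-b/2}\cosh(\sqrt b\,x)}.$$

The denominator is at least $e^{-1/2}$, so Taylor's formula gives $|\eta_p(x)-pbx|\le Cb^2e^{3|x|}$.

By concavity of $r$, the Bayes risk of $\delta_0$ is at most $r(pb)+\rho$. That of $r(pb)X_0$ equals $r(pb)$. The Pythagorean identity yields

$$E(\delta_0-\eta_p)^2\le\rho+E(r(pb)X_0-\eta_p)^2\le\rho+Cb^4.$$

Hence $E(\delta_0-pbX_0)^2\le C(\rho+b^4)$.

Let $n$ be the number of non-zero $\theta_j$ with $0<|j|\le L$, and let $\iota=\mathbf 1\{\theta_0\ne0\}$. Since $E(n/2L-p)^2\le1/(8L)$, we may replace $p$ by $n/2L$ at a cost $O(1/L)$. Put

$$D(n,\iota)=E\Big[\Big(\delta_0-\frac n{2L}bX_0\Big)^2\ \Big|\ n,\iota\Big].$$

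By exchangeability, the same value results from *any fixed placement* of the $n$ non-zero neighbours, with independent fair signs. In particular, it does not depend on $p$. Integrating over $p\in[0,1]$ gives

$$\sum_{n,\iota}\pi(n,\iota)D(n,\iota)\le C(\rho+b^4+1/L), \tag{A7}$$

where

$$\pi(n,1)=\frac{n+1}{d(d+1)},\qquad\pi(n,0)=\frac{d-n}{d(d+1)}.$$

*Step 2: the square wave.* Let $l=\lfloor d/3\rfloor$. For $0\le k<N$, let $\iota_k=1$ if $(k\bmod2l)<l$, and $\iota_k=0$ otherwise. Take $\theta_k=\pm\sqrt b\,\iota_k$ with independent fair signs. Then $B\to b/2$.

We discard incomplete periods and periods whose windows cross the ends of $\{0,\dots,N-1\}$. They form a vanishing fraction of the sites and have non-negative risk. Averages below are over the remaining sites.

Let $n_k$ be the number of non-zero neighbours of $k$, and put $p_k=n_k/2L$. A window consists of one full period and an interval of length $l$, $l+1$ or $l+2$. So each pair $(n_k,\iota_k)$ occurs at most three times per period. Moreover, with $t=(k\bmod2l)/l$, uniformly in $k$,

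$$p_k=o(1)+\begin{cases}\frac13\big(1+|t-\frac12|\big),&0\le t<1,\\[2pt]\frac13\big(2-|t-\frac32|\big),&1\le t<2.\end{cases} \tag{A8}$$

For large $L$, the relative frequency of each pair is at most $5/d$, whereas $\pi(n_k,\iota_k)\ge1/(5d)$. By (A7), the variables $\tilde\delta_k=p_kbX_k$ satisfy

$$\mathrm{av}\,E(\delta_k-\tilde\delta_k)^2=\mathrm{av}\,D(n_k,\iota_k)\le C(\rho+b^4+1/L). \tag{A9}$$

From (A8), $\mathrm{av}\,p_k\iota_k\to5/24$ and $\mathrm{av}\,p_k^2\to7/27$. Also

$$E(\tilde\delta_k-\theta_k)^2=p_k^2b^2+(1-p_kb)^2b\iota_k\le2b.$$

It follows that

$$\mathrm{av}\,E(\tilde\delta_k-\theta_k)^2\ge\frac b2-\frac5{12}b^2+\frac7{27}b^2-o(1)\ge r(b/2)+\frac5{54}b^2-\frac{b^3}8-o(1).$$

Combining this with (A9) and the Cauchy–Schwarz inequality, we obtain

$$\rho\ge\frac5{54}b^2-\frac{b^3}8-C\sqrt b\,(\sqrt\rho+b^2)-o(1).$$

There is an absolute $b_0\in(0,1]$ such that, for $b\le b_0$ and large $L$, this implies $\rho+C\sqrt{b\rho}\ge b^2/20$. Hence $\rho\ge c_0b^3$ with an absolute $c_0>0$. Take $b=b_0\min(H^2,1)$. $\square$

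**A1.** Let $f$ be as in the second definition of $\mu$, with $f*f\in L_2$, and write $\tilde f(t)=\overline{f(-t)}$. Then $K=f*\tilde f\in\mathcal K$, and $\|K\|_2=\|f*f\|_2$ by Plancherel's theorem.

Conversely, the continuous kernels in Step 1 of the proof of Theorem 4 have $\|K\|_2^2\to\mu$ as $H\to0$. By the theorem of Boas and Kac (1945), a continuous positive definite function vanishing outside $[-1,1]$ equals $f*\tilde f$ for some $f\in L_2$ vanishing outside $[-\frac12,\frac12]$. After multiplication by a unimodular constant, $\int f=1$. Replacing $f$ by its real part does not increase $\|\hat f\|_4$, and hence does not increase $\|f*f\|_2$.

**A2.** The upper bound is $\|\Lambda\|_2^2=2/3$. For the lower bound, let $s=2/(3\pi)$ and $g(t)=\cos(3\pi t/2)+s$. On $[-1,1]$ we have $\int g=0$ and $\int g^2=1-2s^2$. For $K\in\mathcal K$, $\int Kg=\hat K(3\pi/2)+s\ge s$. Bessel's inequality gives

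$$\|K\|_2^2\ge\frac12+\frac4{9\pi^2-8}>0.549.$$

## APPENDIX B: FURTHER QUESTIONS

**B1.** *Strong signals.* We do not know whether $L\,\mathcal R(\infty)\to2\mu$. The term $H^4K(0)$ in the proof of (5) suggests that a rule attaining this constant would have to vary its kernel with the local energy. We also do not know whether the weak-signal constant can be attained by rules which are minimax on the whole space, as $\bar\delta$ is.

**B2.** *Several dimensions.* Theorems 2 and 3 hold in every dimension, while Theorems 4 and 5 have been proved only for $\nu=1$. For a convex window in $\mathbf R^\nu$, the natural analogue of $\mu$ is the least $\int K^2$ among positive definite kernels of integral one supported in that window.

**B3.** *Self-similarity constraints.* The fractal estimator of Dechevsky and Ramsay couples (1) with constraints between levels. It is not local in our sense, and our lower bounds do not apply to it. It would be interesting to know whether dyadically self-similar functions can have the coefficient patterns of Examples 2 and 3.
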